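# Which fluctuations best stabilize a large random system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large random linear system can remain stable beyond May's bound if its interactions fluctuate in time. For fast Ornstein–Uhlenbeck fluctuations, the tolerated complexity grows as the square root of their rate. We ask how much better other fluctuations can do. We study May's model with independent, identically distributed, centered, stationary sub-Gaussian interactions. Stability is understood in mean square, with the large-size limit taken before the long-time limit. If the root-mean-square frequency of the interactions is at most $v$, we prove that the largest critical complexity is $(0.853\ldots+o(1))\,v^{3/4}$ as $v\to\infty$. An explicit band-limited violet noise attains this limit asymptotically. The exact optimum, however, is not a broadband noise. For every $v>0$ the optimal power spectrum is unique and consists entirely of discrete lines, whose frequencies are not integer multiples of a common one. The most stabilizing correlation function is therefore almost periodic and never periodic.

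## I. Introduction

May showed that a large system with fixed random interactions loses stability when its complexity $R$ exceeds one [1]. Much later work has asked which patterns of interaction move this threshold [2]. Ferraro, Grilletta, Maritan, Suweis and Azaele recently showed that time dependence alone moves it [3]. When each interaction is an Ornstein–Uhlenbeck process with correlation time $\tau$, the critical complexity is the first root of $J'_{2\tau}(2\tau R)=0$. They close by suggesting that more organized variation might stabilize a system more efficiently.

This suggestion leads to an optimization problem. Arbitrarily fast variation stabilizes any complexity, so different fluctuations should be compared at equal speed. *If the interactions may change only at a given speed, how should they fluctuate, and how much complexity can they sustain?*

Existing studies of large random systems prescribe the time dependence. They use exponential correlations [3–6], white noise [7], or a sinusoidal modulation [8]. Vibrational control and stabilization by noise do design the modulation, but they coordinate different entries of the matrix [9,10]. We know of no earlier work that optimizes the spectrum of independently fluctuating interactions.

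In this work we keep the interactions independent and stationary, and let their power spectrum be arbitrary. We first prove a sharp asymptotic speed limit. The critical complexity can grow as the $3/4$ power of the speed, and no faster, whereas the Ornstein–Uhlenbeck exponent is $1/2$. We then show that at every root-mean-square speed there is exactly one optimal spectrum, and that it is a pure line spectrum with no period.

Three earlier ideas enter the proofs.

- Stability is governed by a Schrödinger operator in the time lag, as in Refs. [3,11].
- A weak or rapidly oscillating potential of zero mean binds at fourth order in its strength [12,13]. This accounts for the exponent $3/4$ for a fixed smooth spectral shape that vanishes at zero frequency. Our speed limit holds uniformly over all spectra and identifies the best shape.
- Smith proved that optimal inputs to an amplitude-limited Gaussian channel are discrete, by showing that they lie in the zero set of an analytic function [14]. We follow that strategy, but our function is not known to be analytic. Overcoming this is the main technical step.

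Complete proofs are given in the Supplemental Material (SM).

## II. Setup

We consider the linear dynamics

$$
\dot{\mathbf x}(t)=-\mathbf x(t)+R\,A(t)\,\mathbf x(t),\qquad A_{ii}=0,\qquad A_{ij}(t)=\frac{z_{ij}(t)}{\sqrt N}\quad(i\ne j).
\tag{1}
$$

The $z_{ij}$ are independent copies of a real, measurable, stationary process $z$ that does not depend on $N$. We assume that $z(0)$ is sub-Gaussian with mean zero and variance one, and that the correlation function is continuous:

$$
Q(t)=\langle z(t)z(0)\rangle=\int e^{i\omega t}\,\nu(d\omega).
\tag{2}
$$

The power spectrum $\nu$ is a symmetric probability measure. Every such measure is realized by a Gaussian process.

May's model is $\nu=\delta_0$, and the model of Ref. [3] has $Q(t)=e^{-|t|/\tau}$. A connectance $C$ is included by multiplying $z$ by $C^{-1/2}$ times an independent, frozen Bernoulli variable of mean $C$. Then $R=\sigma\sqrt C$ in the notation of Ref. [3].

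Let $U(t)$ be the propagator of Eq. (1). The mean-square response to an isotropic unit perturbation is

$$
V(t)=\lim_{N\to\infty}\frac1N\big\langle \operatorname{Tr}U(t)^{\mathsf T}U(t)\big\rangle .
\tag{3}
$$

We call the system *stable* if $\int_0^\infty V(t)\,dt<\infty$. This integral is the stationary variance per component under independent unit white forcing. As in Ref. [3], instability thus means that the stationary variance of the infinite system diverges.

For $p>0$ and $v>0$, let $\mathcal M_{p,v}$ be the set of spectra satisfying

$$
\int|\omega|^p\,\nu(d\omega)\le v^p .
\tag{4}
$$

The natural choice is $p=2$, for which Eq. (4) says that $\langle\dot z^2\rangle\le v^2$. We allow other values because Ornstein–Uhlenbeck paths are not differentiable. Their speed is finite, and proportional to $1/\tau$, when $p<1$.

## III. Stability criterion

Write $\|\psi\|_H^2=\int(\psi'^2+\psi^2)\,dt$ for real $\psi\in H^1(\mathbb R)$, and define

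$$
\frac1{R_c(\nu)^2}=\kappa(\nu)=\sup_{\psi\ne0}\frac{\int Q\,\psi^2\,dt}{\|\psi\|_H^2}.
\tag{5}
$$

**Proposition.** *Under the assumptions of Sec. II, the limit (3) exists. The system is stable for $R<R_c(\nu)$ and unstable for $R>R_c(\nu)$.*

Since $Q\le1$, we have $R_c\ge1$. A Gaussian test function shows that $R_c<\infty$. Any maximizer in Eq. (5) solves

$$
-\psi''+\psi=R_c^2\,Q\,\psi .
\tag{6}
$$

For exponential correlations, the positive decaying solution is $\psi(t)=J_{2\tau}(2\tau R_ce^{-|t|/2\tau})$. Smoothness at $t=0$ gives the criterion of Ref. [3]. The first positive zero of $J_n'$ lies between $\sqrt{n(n+2)}$ and $\sqrt{2n(n+1)}$ [15], so

$$
\sqrt{1+1/\tau}<R_c<\sqrt{2+1/\tau}.
\tag{7}
$$

A fixed number of oscillations cannot improve on the exponent $1/2$. If $\nu\in\mathcal M_{2,v}$ consists of $n$ atoms, counting $\omega$ and $-\omega$ separately, then (see SM)

$$
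R_c(\nu)^4\le n\,(1+v^2).
\tag{8}
$$

## IV. Optimal fluctuations

Our first result determines the best possible growth with speed. Define

$$
s(y)=\frac{3(p+3)}{2p}\,y^2\,(1-|y|^p)_+,\qquad
\Omega=\Big(\frac{2p+3}{3}\Big)^{1/p}v .
\tag{9}
$$

The density $\Omega^{-1}s(\omega/\Omega)$ has unit mass and saturates Eq. (4). It rises as $\omega^2$ at low frequency, like violet noise, and vanishes beyond $\Omega$.

**Theorem 1 (speed limit).** *For the model of Sec. II and every fixed $p>0$,*

$$
\lim_{v\to\infty}v^{-3/4}\sup_{\nu\in\mathcal M_{p,v}}R_c(\nu)=K_p,\qquad
K_p^4=\frac{2p+3}{3\pi(p+3)}\Big(\frac{2p+3}{3}\Big)^{3/p}.
\tag{10}
$$

*The densities $\Omega^{-1}s(\omega/\Omega)$ attain this limit. Conversely, if $\nu_v\in\mathcal M_{p,v}$ and $v^{-3/4}R_c(\nu_v)\to K_p$, then the law of $\omega/\Omega$ under $\nu_v$ converges weakly to $s(y)\,dy$.*

For the root-mean-square speed, $K_2=0.853\ldots$ and $s(y)=\frac{15}4y^2(1-y^2)_+$. The exponent does not depend on $p$. Taking $p<1$ and comparing with Eq. (7), we see that the best fluctuations beat Ornstein–Uhlenbeck noise of the same speed by a factor of order $\tau^{-1/4}$.

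Weak convergence describes only the envelope of a spectrum. Our second result shows that the exact optimum has no continuous part at all.

**Theorem 2 (exact optimum).** *For the model of Sec. II and every $v>0$, exactly one spectrum $\nu_*$ maximizes $R_c$ over $\mathcal M_{2,v}$. It has bounded support and is purely atomic, so that*

$$
Q_*(t)=\sum_k w_k\cos\omega_kt,\qquad w_k>0,\qquad \sum_kw_k=1,
\tag{11}
$$

*with finitely or countably many terms. The function $Q_*$ is not periodic. For $Q=Q_*$, Eq. (6) has a positive square-integrable solution.*

A Gaussian realization of the optimum is

$$
z_{ij}(t)=\sum_k\sqrt{w_k}\,\big(a_{ijk}\cos\omega_kt+b_{ijk}\sin\omega_kt\big),
$$

with independent standard normal amplitudes. All the randomness is drawn once, after which the interactions evolve deterministically.

By Eqs. (8) and (10), the optimum has at least $(K_2^4-o(1))\,v$ atoms, where $K_2^4=0.529\ldots$. As $v$ grows, these lines fill in the envelope (9).

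## V. Discussion

Within May's ensemble, the shape of the fluctuation spectrum changes the scaling of the stability threshold. Exponentially correlated noise gives the exponent $1/2$, and a bounded number of tones gives at most $1/2$. A broad spectrum that avoids zero frequency reaches $3/4$. No independent stationary fluctuation in our class does better. The SM gives a qualitative account of these exponents.

The two theorems describe different scales. At large speed, the smooth violet spectrum already captures the leading order, and resolving it into lines gives a lower-order gain. Nevertheless, at each finite root-mean-square speed, every spectrum with a continuous part is strictly suboptimal. So is every periodic correlation function. The optimum produces an almost periodic potential with a square-integrable ground state, a situation familiar from the Aubry–André model [16].

Our results take $N\to\infty$ first, and we make no claim about Lyapunov exponents at fixed $N$. They also assume that different links fluctuate independently and without feedback from the state. We have not determined whether the number of optimal lines is always finite. It would also be interesting to know whether the same spectra best delay the replica-symmetry breaking observed in the Lotka–Volterra simulations of Ref. [3].

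---

# Supplemental Material

We use the convention $\hat f(\omega)=\int f(t)e^{i\omega t}dt$, so that $\int Qf\,dt=\int\hat f\,d\nu$ for integrable $f$.

## A. Qualitative explanation of the exponents

This section is heuristic and is not used in the proofs.

For fast noise, the leading growth rate is $R^2$ times the spectral density at zero frequency. This is generically of order $R^2/v$. Balancing it against the unit damping gives $R_c\sim v^{1/2}$.

Removing the low frequencies eliminates this term. However, components at frequencies $\omega$ and $-\omega'$ do not commute. Their commutator acts as a new interaction of strength $R^2/v$ at frequency $\omega-\omega'$. For a single tone this interaction is static, so the growth rate is again $R^2/v$.

For a broad spectrum, the new interaction is itself a fast noise. Its growth rate is $(R^2/v)^2/v$, which gives $R_c\sim v^{3/4}$. The cancellation cannot be repeated, because the beat frequencies $\omega-\omega'$ always have weight near zero.

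## B. Derivation of the stability criterion

**The large-$N$ limit.** This step is standard; compare Refs. [17,18]. Expand

$$
U(t)=e^{-t}\sum_{n\ge0}R^n\int_{0<t_1<\dots<t_n<t}A(t_n)\cdots A(t_1)\,d^nt .
$$

The $(m,n)$ term of $N^{-1}\langle\operatorname{Tr}U^{\mathsf T}U\rangle$ is a sum over pairs of directed walks with common endpoints, with prefactor $N^{-1-(m+n)/2}$. A pair contributes only if every directed edge it uses is used at least twice. Its union therefore has at most $1+(m+n)/2$ vertices.

Only pairs attaining this number survive the limit, and for them the union is an oriented tree. Such a tree has at most one directed walk between two vertices, so the two walks coincide and are self-avoiding. The integrand therefore converges to $\delta_{mn}\prod_jQ(t_j-t_j')$.

Matrices with independent centered sub-Gaussian entries satisfy $\langle\|A(t)\|^l\rangle\le(L\sqrt l)^l$ for $l\ge1$, with $L$ independent of $N$ [19]. Together with Hölder's inequality and the simplex volumes $t^{m+n}/m!\,n!$, this justifies dominated convergence. Hence

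$$
V(t)=\sum_{n\ge0}R^{2n}\int|a_n(t;\boldsymbol\eta)|^2\,\nu^{\otimes n}(d\boldsymbol\eta),\qquad
a_n=e^{-t}\int_{0<t_1<\dots<t_n<t}e^{i\sum_j\eta_jt_j}\,d^nt .
$$

**The threshold.** Integrating over the gaps between successive times gives

$$
\int_0^\infty a_ne^{i\omega t}dt=\prod_{j=0}^n\frac1{1-i(\omega+\eta_{j+1}+\dots+\eta_n)} .
$$

Let $g(\omega)=(1+\omega^2)^{-1/2}$, and define the Birman–Schwinger operator $Bh=g\cdot(\nu*(gh))$ on $L^2(\mathbb R)$. Plancherel's theorem yields

$$
\int_0^\infty V(t)\,dt=\frac1{2\pi}\sum_{n\ge0}R^{2n}\,(g,B^ng).
\tag{S1}
$$

The operator $B$ is bounded and self-adjoint, and it preserves nonnegative functions. Thus $|(h,Bh)|\le(|h|,B|h|)$, and $\|B\|$ is the supremum of its quadratic form over nonnegative unit vectors. The substitution $\hat\psi=gh$ shows that $\|B\|=\kappa(\nu)$. So Eq. (S1) converges when $R^2\kappa<1$.

If $R^2\kappa>1$, choose a bounded, compactly supported unit vector $h\ge0$ with $R^2(h,Bh)>1$. We have $g\ge\delta h$ for some $\delta>0$. Positivity and Jensen's inequality give

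$$
(g,B^{2n}g)\ge\delta^2(h,B^{2n}h)\ge\delta^2(h,Bh)^{2n}.
$$

All terms of Eq. (S1) are nonnegative, so the series diverges. This proves the Proposition. ∎

**Proof of Eq. (8).** Let $\nu=\sum_{k=1}^nw_k\delta_{\omega_k}$. Apply $B$ to the normalized indicator of $[-\epsilon,\epsilon]$. For small $\epsilon$ the $n$ translates have disjoint supports, so letting $\epsilon\to0$ gives $\kappa^2\ge\sum_kw_k^2/(1+\omega_k^2)$. By Hölder's inequality,

$$
1=\Big(\sum_kw_k\Big)^3\le n\cdot\sum_k\frac{w_k^2}{1+\omega_k^2}\cdot\sum_kw_k(1+\omega_k^2)\le n\,\kappa^2\,(1+v^2).\qquad∎
$$

## C. Proof of Theorem 1

Put $W_0(y)=(1-|y|^p)_+$ and $a=\|s/y\|_2$. Direct integration gives

$$
\int|y|^ps\,dy=\frac3{2p+3},\qquad
a^2=\frac{3(p+3)}{2p+3},\qquad
a\,\|yW_0\|_2=\frac{2p}{2p+3}.
$$

Equation (10) is equivalent to $\Omega^{3/2}\inf_{\mathcal M_{p,v}}\kappa\to\sqrt\pi\,a$.

**A bound for all spectra.** Let $W\ge0$ be even, continuous, compactly supported and nonzero. Take the test function

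$$
\psi(t)=e^{-|t|}+u(t),\qquad \hat u(\omega)=\beta\,\Omega^{-3/2}\,W(\omega/\Omega),\qquad \beta=\frac{2\sqrt\pi}{\|yW\|_2}.
$$

Its norm is

$$
\|\psi\|_H^2=2+4u(0)+\frac{\beta^2}{2\pi}\int(y^2+\Omega^{-2})W^2\,dy=4+O(\Omega^{-1/2}).
$$

Both summands of $\psi$ have nonnegative Fourier transforms. Keeping only the cross term in $\psi^2$ therefore gives

$$
\widehat{\psi^2}(\omega)\ge2\beta\,\Omega^{-3/2}\,(P_{1/\Omega}*W)(\omega/\Omega),\qquad P_\epsilon(y)=\frac{\epsilon}{\pi(y^2+\epsilon^2)}.
$$

Since $P_\epsilon*W\to W$ uniformly,

$$
\Omega^{3/2}\kappa(\nu)\ge\frac{\sqrt\pi}{\|yW\|_2}\int W(\omega/\Omega)\,\nu(d\omega)-o(1),
\tag{S2}
$$

where the error is uniform over all spectra $\nu$.

For $\nu\in\mathcal M_{p,v}$ we have

$$
\int W_0(\omega/\Omega)\,\nu(d\omega)\ge1-\frac{v^p}{\Omega^p}=a\,\|yW_0\|_2.
\tag{S3}
$$

Hence $\Omega^{3/2}\kappa(\nu)\ge\sqrt\pi\,a-o(1)$ uniformly on $\mathcal M_{p,v}$.

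**Attainment.** Let $\nu$ have density $\Omega^{-1}s(\omega/\Omega)$, and now set

$$
u(t)=\frac{R^2}{\Omega^2}\int\frac{s(y)}{y^2}\,e^{i\Omega yt}\,dy .
$$

Then $u''=-R^2Q$ and $\|u'\|_2^2=2\pi a^2R^4\Omega^{-3}$. Moreover $\delta=\|u\|_\infty=O(R^2\Omega^{-2})$.

Write an arbitrary $\psi\in H^1$ as $e^u\phi$. Integrating by parts and using $\|\phi\|_\infty^2\le\frac12\|\phi\|_H^2$, we find

$$
\|\psi\|_H^2-R^2\!\int Q\psi^2=\int e^{2u}\big(\phi'^2+\phi^2-u'^2\phi^2\big)
\ge\Big(e^{-2\delta}-e^{2\delta}\,\frac{\pi a^2R^4}{\Omega^3}\Big)\|\phi\|_H^2 .
$$

Fix $\theta\in(0,1)$ and choose $R^4=\theta\,\Omega^3/(\pi a^2)$. Then $\delta\to0$, so the right side is nonnegative for large $\Omega$. Thus $R_c\ge R$. Letting $\theta\to1$ proves Eq. (10) and the attainment claim.

**The limiting shape.** Suppose that $v^{-3/4}R_c(\nu_v)\to K_p$. The laws of $\omega/\Omega$ are tight by Eq. (4). Let $\mu$ be a subsequential limit.

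By Eq. (S2), $\int W\,d\mu\le a\|yW\|_2$ for every admissible $W$. By Eq. (S3), equality holds for $W_0$. Apply the inequality to $W_0+\epsilon W$ and let $\epsilon\downarrow0$ to obtain

$$
\int W\,d\mu\le\frac{a}{\|yW_0\|_2}\int y^2W_0W\,dy=\int W\,s\,dy .
$$

Both $\mu$ and $s\,dy$ are symmetric probability measures, so they are equal. ∎

## D. Existence, uniqueness and aperiodicity of the optimum

Sections D–F prove Theorem 2. Fix $v>0$ and write $\mathcal M=\mathcal M_{2,v}$.

**A saddle point.** The set $\mathcal M$ is convex and weakly compact. The function $\kappa$ is a supremum of continuous functions, so it attains its minimum $\kappa_*\in(0,1]$ on $\mathcal M$. Put $R=\kappa_*^{-1/2}\ge1$.

The set $\mathcal D=\{\psi^2:\|\psi\|_H\le1\}\subset L^1$ is convex. Indeed, $\psi=(\theta\psi_1^2+(1-\theta)\psi_2^2)^{1/2}$ satisfies $\psi'^2\le\theta\psi_1'^2+(1-\theta)\psi_2'^2$.

The minimax theorem [20] allows the infimum and supremum of a separately continuous bilinear function to be exchanged on two convex sets, one of which is compact. It gives

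$$
\kappa_*=\sup_{\rho\in\mathcal D}\ \min_{\mu\in\mathcal M}\int\hat\rho\,d\mu .
$$

Take a maximizing sequence $\psi_n^2$ with $\psi_n\ge0$. Along a subsequence, $\psi_n$ converges weakly in $H^1$ and locally uniformly to some $\psi\ge0$ with $\|\psi\|_H\le1$. From now on $\rho=\psi^2$.

If $\mu\in\mathcal M$ has a density, its correlation function $Q_\mu$ vanishes at infinity. Hence $\int Q_\mu\psi_n^2\to\int Q_\mu\rho$. Such measures are weakly dense in $\mathcal M$: replace $\omega$ by $\sqrt{1-\epsilon}\,\omega+\sqrt\epsilon\,vZ$, with $Z$ an independent standard normal variable. Since $\hat\rho$ is bounded and continuous,

$$
\int\hat\rho\,d\mu\ge\kappa_*\qquad\text{for every }\mu\in\mathcal M .
\tag{S4}
$$

**Uniqueness.** Let $\nu$ be any minimizer of $\kappa$, with correlation function $Q$. Then $\kappa_*\le\int Q\psi^2\le\kappa_*\|\psi\|_H^2$. So $\|\psi\|_H=1$ and $\psi$ is a maximizer in Eq. (5). Consequently $\psi\in C^2\cap H^2$ and

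$$
-\psi''+\psi=R^2Q\psi .
\tag{S5}
$$

A zero of $\psi\ge0$ would be a double zero and would force $\psi\equiv0$. Hence $\psi>0$. The function $\psi$ was chosen independently of $\nu$, and Eq. (S5) determines $Q$ from it. The minimizer is therefore unique.

**Aperiodicity.** The Wronskian of two $H^1$ solutions of Eq. (S5) is constant and integrable, so it vanishes. Every $H^1$ solution is thus a multiple of $\psi$. In particular $\psi$ is even.

If $Q$ had a period $T>0$, then $\psi(\cdot+T)$ would be a positive solution of the same norm. It would equal $\psi$, which is impossible in $L^2$. So $Q$ is not periodic. Equivalently, the support $S$ of $\nu$ generates a dense subgroup of $\mathbb R$.

**The optimality condition.** The minimum of $\int\hat\rho\,d\mu$ over spectra with $\int\omega^2d\mu\le x$ is convex and nonincreasing in $x$. By Eq. (S4) it equals $\kappa_*$ at $x=v^2$. Let $-b\le0$ be a subgradient there. Testing with $\mu=\frac12(\delta_\omega+\delta_{-\omega})$ gives

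$$
F(\omega):=\hat\rho(\omega)+b(\omega^2-v^2)-\kappa_*\ge0 .
\tag{S6}
$$

Since $\int F\,d\nu\le0$, we have $F=0$ on $S$. Since $\hat\rho$ vanishes at infinity and $\kappa_*>0$, we have $b>0$. Thus $F\to\infty$ at infinity, and $S$ is compact.

**A second moment.** Write $m_{2k}=\int t^{2k}\rho\,dt$. By Eq. (S6) and the symmetry of $\nu$,

$$
0\le\int[F(\eta+\xi)-F(\eta)]\,\nu(d\eta)=b\xi^2-\int Q\rho\,(1-\cos\xi t)\,dt .
$$

Equation (S5) gives $R^2Q\rho=\rho+\psi'^2-\frac12\rho''$. Also $\int\rho''(1-\cos\xi t)\,dt=\xi^2\hat\rho(\xi)\le\xi^2$. Therefore

$$
\int\rho\,(1-\cos\xi t)\,dt\le\big(R^2b+\tfrac12\big)\xi^2 .
$$

Fatou's lemma yields $m_2<\infty$. In particular $\psi\in L^1$, so $\hat\psi$ is continuous.

**Positivity of $\hat\psi$.** Replacing $\hat\psi$ by $|\hat\psi|$ preserves $\|\psi\|_H$ and does not decrease $\int Q\psi^2$. The result is another maximizer, positive at $t=0$, so it equals $\psi$. Hence $\hat\psi\ge0$.

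The Fourier transform of Eq. (S5) is

$$
(1+\omega^2)\,\hat\psi(\omega)=R^2\int\hat\psi(\omega+\eta)\,\nu(d\eta).
\tag{S7}
$$

It shows that the closed zero set of $\hat\psi$ is invariant under translation by $S$. Since $S$ generates a dense subgroup, that set is empty. Thus $\hat\psi>0$ everywhere.

## E. A phase-coherence inequality

The next lemma says that every slowly varying piece of $\rho$, however far from the origin, is nearly in phase with most of the frequencies in $\nu$. It combines the ground-state representation in time with its nonlocal counterpart in frequency; see Ref. [21] for the latter idea.

For a real, bounded Lipschitz function $f$, define

$$
I_0(f)=\int f^2\rho\,dt,\qquad I_1(f)=\int f'^2\rho\,dt,\qquad \Phi_f(\eta)=\int f^2\rho\,e^{i\eta t}dt .
$$

**Lemma.** *There is $c>0$ with the following property. For every such $f$ there is a function $D_f\ge0$ with $\int D_f\,d\nu\le I_1(f)$ such that, for $\nu$-almost every $\eta$,*

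$$
\operatorname{Re}\Phi_f(\eta)\ge c\,I_0(f)-I_1(f)-D_f(\eta).
\tag{S8}
$$

*Moreover,*

$$
\int|\operatorname{Im}\Phi_f|\,d\nu\le\sqrt{2I_0(f)I_1(f)} .
\tag{S9}
$$

*Proof.* Put $\phi=f\psi$. Testing Eq. (S5) against $f^2\psi$ gives

$$
\|\phi\|_H^2-R^2\int Q\phi^2=I_1 .
\tag{S10}
$$

We have $\Phi_f(\eta)=\frac1{2\pi}\int\overline{\hat\phi(\omega)}\,\hat\phi(\omega+\eta)\,d\omega$. The arithmetic–geometric mean inequality with weight $\hat\psi(\omega+\eta)/\hat\psi(\omega)$ gives

$$
|\Phi_f(\eta)|\le Y(\eta):=\frac1{2\pi}\int|\hat\phi(\omega)|^2\,\frac{\hat\psi(\omega+\eta)+\hat\psi(\omega-\eta)}{2\hat\psi(\omega)}\,d\omega .
$$

Set $D_f=Y-\operatorname{Re}\Phi_f\ge0$. By Eq. (S7), $\int Y\,d\nu=\|\phi\|_H^2/R^2$. Equation (S10) then gives $\int D_f\,d\nu=I_1/R^2\le I_1$.

Next,

$$
(\operatorname{Im}\Phi_f)^2=(|\Phi_f|-\operatorname{Re}\Phi_f)(|\Phi_f|+\operatorname{Re}\Phi_f)\le2I_0D_f ,
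$$

and Eq. (S9) follows from the Cauchy–Schwarz inequality.

Finally, Eq. (S10) implies $\|\phi'\|_2^2\le R^2I_0+I_1$. By Chebyshev's inequality,

$$
\frac1{2\pi}\int_{|\omega|\le2R}|\hat\phi|^2\,d\omega\ge\tfrac34I_0-\tfrac14I_1 .
$$

The ratio in the definition of $Y$ is continuous and positive. It is therefore at least some $c_0\in(0,1]$ on the compact set $|\omega|\le2R$, $\eta\in S$. Thus $Y\ge\frac34c_0I_0-I_1$ on $S$, which proves Eq. (S8). ∎

## F. The optimum is purely atomic

Let $S'$ be the set of points of $S$ that are accumulation points of $S$ from both sides. Every point of $S\setminus S'$ is an endpoint of a component of the open set $\mathbb R\setminus S$. Hence $S\setminus S'$ is countable, and it suffices to prove that $\nu(S')=0$.

Suppose that $\nu(S')>0$. We show that $F$ is then analytic, which leads to a contradiction.

### Step 1: all moments of $\rho$ are finite

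We know that $m_2<\infty$. Suppose that $m_{2k}<\infty$ and $m_{2k+2}=\infty$ for some $k\ge1$. Then $F\in C^{2k}$. At each $\eta\in S'$ the zeros of $F$ accumulate, so its derivatives through order $2k$ vanish there.

**The Taylor remainder.** Define

$$
G(u)=(-1)^{k+1}\Big[\cos u-\sum_{j=0}^k\frac{(-1)^ju^{2j}}{(2j)!}\Big]=\int_0^u\frac{(u-w)^{2k-1}}{(2k-1)!}\,(1-\cos w)\,dw .
$$

The polynomial part of $F$ has degree $2\le2k$ and leaves no remainder. Thus, for $\eta\in S'$ and $\xi>0$,

$$
\tfrac12(-1)^{k+1}F(\eta\pm\xi)=F_e\pm F_o,
\tag{S11}
$$

where

$$
F_e=\int_0^\infty G(\xi t)\,\rho\cos\eta t\,dt,\qquad F_o=\int_0^\infty G'(\xi t)\,\rho\sin\eta t\,dt .
$$

We will show that $F_e$ is positive, and that $F_o$ can cancel it on at most one side of $\eta$.

Below, $L$ denotes constants that depend only on $k$, while $L_\epsilon$ may also depend on a parameter $\epsilon\in(0,1]$. Put $q(u)=G'(u)/u^{2k+1}$, which extends to an even entire function. The expansions at zero and at infinity give, for $u>0$,

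$$
\begin{gathered}
G(u)\asymp u^{2k}\min(u^2,1),\qquad 0\le uG'(u)\le LG(u),\\
|q(u)-q(0)|\le L\min(u^2,1),\qquad u^{2k+2}|q'(u)|\le LG(u).
\end{gathered}
\tag{S12}
$$

The last bound follows from $|uq'(u)|\le L\min(u^2,u^{-2})$.

Let $\Lambda(\xi)=\int_0^\infty G(\xi t)\,\rho\,dt$. Since $m_{2k+2}=\infty$, Fatou's lemma gives

$$
\Lambda(\xi)/\xi^{2k+2}\to\infty\qquad(\xi\downarrow0).
\tag{S13}
$$

**A partition of unity.** Let $\chi(y)=\cos(\pi y/2)$ for $|y|\le1$ and $\chi(y)=0$ otherwise. For $j\in\mathbb Z$ set $t_j=e^{\epsilon j}$ and $\chi_j(t)=\chi(\epsilon^{-1}\log t-j)$, extended by zero to $t\le0$. Then $\sum_j\chi_j^2=1$ on $(0,\infty)$, and $\chi_j$ is supported in $[t_{j-1},t_{j+1}]$.

Put $r_j=\int_{t_{j-1}}^{t_{j+1}}t^{2k}\rho\,dt$, so that $\sum_jr_j=m_{2k}$.

**The even part.** On the support of $\chi_j$, replace $G(\xi t)$ by $G(\xi t_j)$. By Eq. (S12), this changes each of $F_e$ and $\Lambda$ by at most $L\epsilon\Lambda$. Applying Eq. (S8) to each $\chi_j$ and using $G(u)\le Lu^{2k+2}$, we get

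$$
F_e\ge(c-L\epsilon)\,\Lambda(\xi)-L\,\xi^{2k+2}\sum_jt_j^{2k+2}\big[I_1(\chi_j)+D_{\chi_j}(\eta)\big].
$$

The series does not depend on $\xi$. Since $t_j^{2k+2}I_1(\chi_j)\le L_\epsilon r_j$, it has a finite $\nu$-integral and is finite almost everywhere. By Eq. (S13), for $\nu$-almost every $\eta$,

$$
F_e\ge\big(c-L\epsilon-o(1)\big)\,\Lambda(\xi)\qquad(\xi\downarrow0).
\tag{S14}
$$

**The odd part.** Let $f_j=t^{k+1/2}\chi_j$ and $\beta_j(\eta)=\operatorname{Im}\Phi_{f_j}(\eta)$. We have $I_0(f_j)\le Lt_jr_j$ and $I_1(f_j)\le L_\epsilon r_j/t_j$. Equation (S9) therefore gives

$$
\int|\beta_j|\,d\nu\le L_\epsilon r_j .
$$

In particular, $\alpha(\eta)=q(0)\sum_j\beta_j(\eta)$ converges absolutely for $\nu$-almost every $\eta$.

Write $G'(\xi t)=(\xi t)^{2k+1}q(\xi t)$. On the support of $\chi_j$, replace $q(\xi t)$ first by $q(\xi t_j)$ and then by $q(0)$. The last two bounds in Eq. (S12) give

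$$
|F_o-\alpha\,\xi^{2k+1}|\le L\epsilon\,\Lambda(\xi)+L\,\xi^{2k+1}Z(\xi),\qquad Z(\xi)=\sum_j\min(\xi^2t_j^2,1)\,|\beta_j| .
$$

By the first bound in Eq. (S12), $\int Z(\xi)\,d\nu\le L_\epsilon\,\xi^{-2k}\Lambda(\xi)$. The ratio $\xi^{2k+1}Z(\xi)/\Lambda(\xi)$ thus has $\nu$-integral at most $L_\epsilon\xi$. This is summable over $\xi=2^{-n}$, so the ratio tends to zero almost everywhere along that sequence.

Both $Z$ and $\Lambda$ change by bounded factors between consecutive dyadic points. Hence, for $\nu$-almost every $\eta$,

$$
|F_o-\alpha\,\xi^{2k+1}|\le\big(L\epsilon+o(1)\big)\,\Lambda(\xi)\qquad(\xi\downarrow0).
\tag{S15}
$$

**Conclusion of the step.** Fix $\epsilon$ with $2L\epsilon<c$. Since $\nu(S')>0$, some $\eta\in S'$ satisfies both Eqs. (S14) and (S15). Choose the sign for which $\pm\alpha(\eta)\ge0$. Then $F_e\pm F_o>0$ for all small $\xi>0$.

By Eq. (S11), $F$ has no zeros near $\eta$ on that side. This contradicts $\eta\in S'$. All moments of $\rho$ are therefore finite.

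### Step 2: $\rho$ has an exponential moment

Now $F$ is smooth, and all its derivatives vanish on $S'$. For $k\ge2$ and $\eta\in S'$,

$$
\int t^{2k}\rho\,e^{i\eta t}dt=(-1)^kF^{(2k)}(\eta)=0 .
$$

Apply Eq. (S8) with $f=\min(|t|,T)^k$, integrate over $S'$, and let $T\to\infty$. Dominated convergence gives

$$
0\ge c\,\nu(S')\,m_{2k}-2k^2m_{2k-2}.
$$

It follows that $m_{2k}\le\Gamma^k(k!)^2\le\Gamma^k(2k)!$ for some constant $\Gamma$. Hence $\int\rho\cosh(\delta t)\,dt<\infty$ for small $\delta>0$, and $F$ is analytic in a strip around the real axis.

The zeros of $F$ accumulate at the points of $S'$, so $F\equiv0$. This is impossible because $F\to\infty$ at infinity.

Thus $\nu(S')=0$ and $\nu$ is purely atomic. Together with Sec. D, this proves Theorem 2. ∎
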